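# On the Intrinsic Locality of DDIM Inversion: An Area Law for Latent-Based Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent-based watermark is read by running DDIM inversion on a whole image. If an attacker keeps one region and overwrites everything else, how much of the latent inside that region is damaged? We prove an area law: when the data follow a hidden Markov random field with bounded interactions, the squared damage is at most a constant times the *perimeter* of the region. This holds for exact inversion with the MMSE denoiser, for every image, attack, noise schedule and interaction strength. It needs neither log-concavity nor decay of correlations, and it holds in a model where an edit on the image frame changes every output pixel of the denoiser and of the generator. As consequences, inversion nearly commutes with cropping, cut-and-paste and small nearest-neighbour warps, and a distribution-preserving watermark can be detected from one surviving patch of logarithmic area. We show that, up to constants, the area law is the only general constraint on where the damage can appear. We also characterize the bounded distributions whose inversion is local.

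## 1 Introduction

### 1.1 Background

Tree-Ring [2], Gaussian Shading [3] and their successors hide a watermark in the initial noise of a diffusion model and recover it by inverting the DDIM sampler [4]. Geometric edits are their best-known weakness. In the experiments of Yeh et al. [1], cropping 10% of an image lowers the true positive rate of Tree-Ring to 0.107. These authors trace the weakness to inversion itself. They argue that it is not invariant to rotation, scaling and translation (RST), that its large Lipschitz constant amplifies attacks, and that watermark designers should therefore avoid it.

### 1.2 Motivation

A geometric attack is large in Euclidean norm, but it has a special form: it keeps pieces of the image, moves them, and changes their surroundings. A Lipschitz constant cannot tell whether the latent of a kept piece survives. Nor is the answer obvious, since every inversion step uses a denoiser that sees the whole image. We therefore ask:

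> *By choosing everything outside a region, how far can an attacker move the inverted latent inside it?*

One might try to show that the denoiser is local and propagate this through the steps. For strongly correlated data this fails, because the denoiser is not local. We show that inversion is local anyway. Our contributions are as follows.

1. We bound the squared change of the latent in a region by its perimeter, uniformly over all inputs (Theorem 3.1).
2. We deduce that inversion commutes with any rearrangement of pixels, up to the length of its seams (Theorem 3.4).
3. We give a necessary and sufficient condition on bounded data for inversion to be local (Theorem 3.6).
4. We give a detector that succeeds from one surviving patch, even if the attacker knows the key (Theorem 3.7).
5. We show that every damage profile allowed by the area law occurs up to a constant factor, that generation obeys no area law, and that the coefficient in our bound has the optimal order (Theorems 4.1 and 4.2).

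## 2 Related Work

Yeh et al. [1] bound the latent error by a product of global Lipschitz constants. AnchorMark [5] observes that rotating an image approximately rotates its latent. Its Grönwall bound is stated in terms of the Lipschitz constant and the equivariance defect of the inversion vector field, and the resulting error is assessed empirically. EigenMark [6] computes how edits propagate through inversion for Gaussian data. Lee and Chang [7] prove robustness guarantees in latent space and identify stability under image-space edits as the remaining requirement. Our bounds apply to non-Gaussian data and remain valid when the vector field has a defect of order one at every pixel.

A second line of work concerns locality of the *denoiser*. Gottwald et al. [8] prove it for strongly log-concave Markov random fields. Hu et al. [9] derive it from a finite Markov length, and Xi [10] from spatial mixing of the posterior. The last two works also point out that it breaks down at phase transitions. Our result concerns the *inverse map* and needs none of these hypotheses.

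We borrow several ideas. That one exact inversion step is a convex program is noted by Verbii [11], and invertibility is discussed in [1]. Proximal maps and their stability under perturbation of the objective are classical [12, 13]. Cutting the interactions along a boundary is standard in statistical mechanics, where a bound by the size of the boundary is called an area law [14]. Theorem 3.4 is in the spirit of Mallat's deformation stability [15]. Our detector combines the sign embedding of [3] with a search over blocks, as used for text in [16].

## 3 Locality of the Inverse Process

Secs. 3.1 and 3.2 fix the setting. Sec. 3.3 states the area law, and Sec. 3.4 applies it to geometric attacks. Sec. 3.5 gives the converse and Sec. 3.6 the detector. All proofs are in Sec. C of the Appendix.

### 3.1 Notation

A *canvas* is a finite set $\Lambda\subset\mathbb Z^2$, and $\Lambda_N=\{1,\dots,N\}^2$. An *image* $\mathbf x\in(\mathbb R^C)^\Lambda$ is the representation at time step $0$, and a *latent* $\mathbf y$ is the representation at time step $T$. Norms are Euclidean unless indicated, and $\|\cdot\|_S$ is the norm of the restriction to $S$. The perimeter $|\partial S|$ is the number of edges of $\mathbb Z^2$ with exactly one endpoint in $S$.

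For a schedule $1>\bar\alpha_0>\dots>\bar\alpha_T>0$, put
$$
s_t=\sqrt{\frac{\bar\alpha_t}{1-\bar\alpha_t}},\qquad h_t=s_{t-1}-s_t,\qquad \delta_t=\frac{h_t}{s_t},\qquad \Gamma=\sum_{t=1}^T\delta_t,\qquad L=\sqrt{\frac{1-\bar\alpha_T}{1-\bar\alpha_0}} .
$$
Here $L$ is the Lipschitz bound for inversion in [1, Theorem 3.4], and $s_0/s_T$ is the product of the two bounds stated there. Since $\delta/(1+\delta)\le\log(1+\delta)$,
$$
\Gamma\le(1+\max_t\delta_t)\log(s_0/s_T).
$$
For the endpoints of the Stable Diffusion schedule, $L^2\approx1170$ while $\log(s_0/s_T)\approx6.2$.

### 3.2 Formulation of DDIM and the Data Model

Let $X\sim\mu$ be the data and $Z$ an independent standard Gaussian vector. Let $p_s$ be the density of $sX+Z$, and let $D_s(\mathbf z)=\mathbb E[X\mid sX+Z=\mathbf z]$ be the MMSE denoiser. The potential
$$
\phi_s(\mathbf z)=\log\int e^{s\langle\mathbf z,\mathbf x\rangle-s^2\|\mathbf x\|^2/2}\,d\mu(\mathbf x)=\log p_s(\mathbf z)+\tfrac12\|\mathbf z\|^2+\text{const}\tag{1}
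$$
is smooth and convex for every $\mu$, and $\nabla\phi_s=sD_s$. In the normalized variables $\mathbf z_t=\mathbf x_t/\sqrt{1-\bar\alpha_t}$, the DDIM step is
$$
\mathbf z_{t-1}=\mathbf z_t+h_tD_{s_t}(\mathbf z_t)=\mathbf z_t+\delta_t\nabla\phi_{s_t}(\mathbf z_t).\tag{2}
$$
This map is the gradient of a strongly convex function, so it is a bijection. We write $f:\mathbf x_T\mapsto\mathbf x_0$ for generation and $f^{-1}$ for its exact inverse.

A *hidden Markov random field of strength $J$* consists of a state space with a finite positive measure $\lambda$, a readout $\xi$ from states to $\mathbb R^C$, and horizontal and vertical pair potentials $U_1,U_2$ with values in $[0,J]$. On a canvas $\Lambda$, the states $(\tau_v)$ have law proportional to
$$
\exp\Big(\sum_{i=1,2}\ \sum_{v,\,v+e_i\in\Lambda}U_i(\tau_v,\tau_{v+e_i})\Big)\prod_{v\in\Lambda}\lambda(d\tau_v),
$$
and $X_v=\xi(\tau_v)$. We denote the corresponding generator by $f_\Lambda$. The class contains Ising and Potts models at every positive temperature, their noisy observations, and total-variation or nonconvex smoothness priors on bounded pixel values.

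### 3.3 The Area Law

**Theorem 3.1.** *Consider a hidden Markov random field of strength $J$ and any schedule. For all canvases $\Lambda,\Lambda'$, all images $\mathbf x$ on $\Lambda$ and $\mathbf x'$ on $\Lambda'$, and every $S\subset\Lambda\cap\Lambda'$,*
$$
\big\|f_\Lambda^{-1}(\mathbf x)-f_{\Lambda'}^{-1}(\mathbf x')\big\|_S^2\ \le\ L^2\|\mathbf x-\mathbf x'\|_S^2+4J\Gamma\,|\partial S|.\tag{3}
$$

The pixels outside $S$ do not appear on the right. The images need not resemble the data, so it does not matter how $\mathbf x$ was generated or watermarked. If two images agree on an $\ell\times\ell$ square, their latents differ there by at most $16J\Gamma/\ell$ in mean square per pixel. Taking $\Lambda'=S$ shows that cropping commutes with inversion to the same accuracy, so a large image can be inverted tile by tile.

**Remark 3.2.** Seen from inside $S$, the rest of the image perturbs the convex potential $\phi_s$ by a function of oscillation at most $J|\partial S|$. Such a perturbation can change the gradient at every pixel, and generation uses the gradient. Inversion uses the proximal map, which is stable under bounded perturbations.

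Inversion is often approximated by the explicit update $\mathbf z_t=\mathbf z_{t-1}-h_tD_{s_{t-1}}(\mathbf z_{t-1})$.

**Proposition 3.3.** *If $\xi$ takes values in $[-1,1]^C$, explicit inversion satisfies (3) with the additional term $4C|S|\sum_th_t^2$.*

For equally spaced $s_t$, this term is at most $4Cs_0^2/T$ per pixel, whatever the size of the canvas.

### 3.4 Geometric Attacks

Fix the canvas $\Lambda_N$. Let $V\subset\Lambda_N$, and let $u:V\to\mathbb Z^2$ be a displacement field with $v+u(v)\in\Lambda_N$. Define $(\mathcal T_u\mathbf x)_v=\mathbf x_{v+u(v)}$ for $v\in V$. Let $\operatorname{seam}(u)$ be the number of edges inside $V$ whose endpoints have different displacements. These maps include translation, cropping, cut-and-paste, removal of rows and columns, and every warp with nearest-neighbour resampling.

**Theorem 3.4.** *In the setting of Theorem 3.1, all images $\mathbf x,\mathbf x'$ on $\Lambda_N$ satisfy*
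$$
\|f^{-1}(\mathbf x')-\mathcal T_uf^{-1}(\mathbf x)\|_V^2\le L^2\|\mathbf x'-\mathcal T_u\mathbf x\|_V^2+4J\Gamma\big(2\operatorname{seam}(u)+|\partial V|\big).\tag{4}
$$
*In particular, let $u(v)$ be the coordinatewise rounding of $Av+u_0$, let $V=\{v\in\Lambda_N:v+u(v)\in\Lambda_N\}$, and suppose $\mathbf x'=\mathcal T_u\mathbf x$ on $V$. Then*
$$
\frac1{N^2}\|f^{-1}(\mathbf x')-\mathcal T_uf^{-1}(\mathbf x)\|_V^2\le8J\Gamma\Big(\sum_{i,j}|A_{ij}|+\frac6N\Big).\tag{5}
$$

For a small rotation by $\theta$, a rescaling by $1+\gamma$ with $\gamma$ small, and any translation, the bound is $O(J\Gamma(|\theta|+|\gamma|+1/N))$. The data need no rotation or scale symmetry.

**Finding 3.5.** A small nearest-neighbour RST attack moves the latent along with the image and otherwise leaves it nearly intact. The error is controlled by the strain $A$, however far individual pixels travel.

### 3.5 Which Distributions Have Local Inversion

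Now let $\mu$ be any distribution on $[-1,1]^n$ and let $S$ be a set of $m$ coordinates. Write $\mathbf z=(a,b)$, where $a$ is the part in $S$, and let $G:\mathbf z_0\mapsto\mathbf z_T$ be the normalized inversion. Define
$$
\operatorname{Leak}(\rho)=\sup\|G(a,b)-G(a,b')\|_S,\qquad
\omega_s(\rho)=\sup\log\frac{p_s(a',b)\,p_s(a,b')}{p_s(a,b)\,p_s(a',b')},
$$
with suprema over $a,a'\in[-\rho,\rho]^m$ and all $b,b'$. The quantity $\omega_s$ measures how much the surroundings can change the log-odds between two contents of $S$.

**Theorem 3.6.**

1. *For every schedule, $\operatorname{Leak}(\rho)^2\le2\sum_t\delta_t\,\omega_{s_t}(\rho+s_0)$.*
2. *For the one-step schedule $(s_0,s_1)=(2s,s)$, we have $\omega_s(\rho)\le2(\rho+s)\sqrt m\,\operatorname{Leak}(\rho+s)$.*

*Hence, along any sequence of distributions and regions, $\operatorname{Leak}(\rho)^2=o(m)$ for every fixed schedule and $\rho$ if and only if $\omega_s(\rho)=o(m)$ for every fixed $s$ and $\rho$.*

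### 3.6 Detection from a Single Patch

Let the key $\mathbf k$ be a uniformly random sign array on $\Lambda_N$, and let $\mathbf g$ be an independent standard Gaussian array. The watermarked latent $\mathbf y=\mathbf k\odot|\mathbf g|$ is standard Gaussian, and the watermarked image is $\mathbf x=f(\mathbf y)$.

Fix a false positive rate $\varepsilon\in(0,1)$ and a side length $\ell$, and set $\beta=\sqrt{2\log(N^4/\varepsilon)}$. Given $\mathbf x'$, the detector computes $\hat{\mathbf y}=f^{-1}(\mathbf x')$ once. It accepts if there are $\ell\times\ell$ squares $Q,Q'\subset\Lambda_N$ with
$$
\langle\mathbf k_Q,\hat{\mathbf y}_{Q'}\rangle>\beta\,\|\hat{\mathbf y}_{Q'}\|.
$$

**Theorem 3.7.** *Any image independent of the key is accepted with probability at most $\varepsilon$. Suppose further that the data form a hidden Markov random field of strength $J$, that $C\ell\ge128J\Gamma$, and that $C\ell^2\ge100\beta^2$. Then, with probability at least $1-\varepsilon$, the detector accepts every image $\mathbf x'$ for which some pair of squares satisfies*
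$$
\|\mathbf x'_{Q'}-\mathbf x_Q\|^2\le\frac{C\ell^2}{8L^2}.
$$

A patch of side $O(J\Gamma+\sqrt{\log(N/\varepsilon)})$ is therefore enough. The attacker may choose the patch, its new position and all remaining pixels with full knowledge of the key.

***Design Guideline.*** For the data and attacks considered here, geometric robustness requires neither abandoning inversion nor shifting the latent distribution. It is enough for the detector to resynchronize patch by patch. A comparison with one fixed global template can fail even when most of the latent has survived.

## 4 Tightness of the Bounds

### 4.1 Where the Damage Can Appear

One might expect the damage in (3) to sit in a thin layer next to the edit. This is false. Call the outermost pixels of $\Lambda_N$ its *frame*, and let $\Lambda_N^\circ$ be the rest. Call a profile $q:\Lambda_N^\circ\to[0,1]$ *admissible* if
$$
\sum_{v\in S}q_v^2\le|\partial S|\qquad\text{for all }S\subset\Lambda_N^\circ .
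$$
Examples are the indicator of the middle row and the constant $N^{-1/2}$. By Theorem 3.1, the pixelwise damage caused by any edit of the frame is $4\sqrt{J\Gamma}$ times an admissible profile. The converse holds up to a constant.

**Theorem 4.1.** *For every schedule there are $c>0$ and a hidden Markov random field with four states and two channels such that the following hold for all $N\ge3$.*

1. *For every admissible $q$ there are images $\mathbf x,\mathbf x'$ that differ only on the frame and satisfy $\|f^{-1}(\mathbf x)_v-f^{-1}(\mathbf x')_v\|\ge c\,q_v$ for all $v\in\Lambda_N^\circ$.*
2. *There are latents $\mathbf y,\mathbf y'$ that differ only on the frame and satisfy $\|f(\mathbf y)_v-f(\mathbf y')_v\|\ge c$ for all $v\in\Lambda_N^\circ$. The same holds with $D_{s_T}$ in place of $f$.*

Part 1 shows that the perimeter is the right order in (3), and that the influence of an edit on a given pixel need not decay with distance. Part 2 separates the two directions of DDIM. In one and the same model, editing the frame causes interior squared damage $O(N)$ under inversion, but of order $N^2$ under generation.

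### 4.2 Effects of $J$ and $\Gamma$

For a single pixel, the last term of (3) is $16J\Gamma$. This order cannot be improved in general.

**Theorem 4.2.** *Let $s_t=2^{T-t}$, so that $\Gamma=T$, and let $J\ge T+5$. There are a hidden Markov random field of strength $J$ and two images on $\Lambda_2$ that agree at a pixel $v$, while*
$$
\|f^{-1}(\mathbf x)_v-f^{-1}(\mathbf x')_v\|^2\ge J\Gamma/512 .
$$

## 5 Conclusion and Limitations

For hidden Markov random fields of any finite strength, the outside of a region can change its inverted latent only by a squared amount proportional to the perimeter. This is a property of the inverse map that the denoiser and the generator do not share. It makes latent-based watermarks recoverable after cropping, splicing and small nearest-neighbour warps.

Our analysis assumes the MMSE denoiser and does not include the autoencoder of a latent diffusion model. Changes inside the kept region, including interpolation blur, are still charged at the rate $L^2$. Data with a global class variable can violate the condition of Theorem 3.6, and inversion is then nonlocal in the worst case. The constants are not optimized, and on a $64\times64$ latent they are informative only for small $J$. We report no experiments on trained networks.

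# Appendix

## A Background

We use the following standard facts.

**Moreau envelope [12].** Let $\phi$ be smooth and convex, and let $G=(\mathrm{Id}+\nabla\phi)^{-1}$. The minimum in $\psi(\mathbf x)=\min_{\mathbf z}\{\phi(\mathbf z)+\frac12\|\mathbf x-\mathbf z\|^2\}$ is attained at $G(\mathbf x)$, and $\nabla\psi=\mathrm{Id}-G$.

**Monotonicity [17, Ch. 3].** In a ferromagnetic Ising model with arbitrary fields and fixed boundary spins, the probability that a given spin is $+$ is nondecreasing in every field. This follows from the FKG inequality.

**Concentration [18].** For uniform signs $\mathbf k$ and fixed $\mathbf a$, $\mathbb P(\langle\mathbf k,\mathbf a\rangle>\beta\|\mathbf a\|)\le e^{-\beta^2/2}$. For a $K$-Lipschitz function $F$ of a standard Gaussian vector, $\mathbb P(F<\mathbb EF-K\beta)\le e^{-\beta^2/2}$.

## B Comparing Two Trajectories on a Region (Prerequisite of Sec. C)

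Let $\mu$ and $\mu'$ be arbitrary distributions on $\mathbb R^m\times\mathbb R^k$ and $\mathbb R^m\times\mathbb R^{k'}$, with potentials $\phi_s$ and $\phi_s'$. For $\mathbf z=(a,b)$ and $\mathbf z'=(a',b')$, define
$$
\Omega_s(\mathbf z,\mathbf z')=\phi_s(a',b)-\phi_s(a,b)+\phi'_s(a,b')-\phi'_s(a',b').
$$

**Lemma B.1.** *We have*
$$
\langle a-a',\ \nabla_a\phi_s(\mathbf z)-\nabla_a\phi'_s(\mathbf z')\rangle\ge-\Omega_s(\mathbf z,\mathbf z').\tag{6}
$$
*Any trajectories $\mathbf z_t=(a_t,b_t)$ and $\mathbf z'_t=(a'_t,b'_t)$ of (2), for $\mu$ and $\mu'$ respectively, satisfy*
$$
\|a_T-a'_T\|^2\le\|a_0-a'_0\|^2+2\sum_{t=1}^T\delta_t\,\Omega_{s_t}(\mathbf z_t,\mathbf z'_t).\tag{7}
$$

*Proof.* Convexity in the first block gives
$$
\langle a-a',\nabla_a\phi_s(a,b)\rangle\ge\phi_s(a,b)-\phi_s(a',b),
$$
$$
\langle a'-a,\nabla_a\phi'_s(a',b')\rangle\ge\phi'_s(a',b')-\phi'_s(a,b').
$$
Their sum is (6). Put $d_t=a_t-a_t'$ and $\Delta_t=\nabla_a\phi_{s_t}(\mathbf z_t)-\nabla_a\phi'_{s_t}(\mathbf z'_t)$. By (2), $d_{t-1}=d_t+\delta_t\Delta_t$. Hence
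$$
\|d_{t-1}\|^2\ge\|d_t\|^2+2\delta_t\langle d_t,\Delta_t\rangle\ge\|d_t\|^2-2\delta_t\Omega_{s_t}(\mathbf z_t,\mathbf z'_t).
$$
Summing over $t$ gives (7). ∎

**Lemma B.2.** *Let $\mu,\mu'$ be the laws of one hidden Markov random field of strength $J$ on $\Lambda,\Lambda'$. Let the first block consist of the pixels in $S\subset\Lambda\cap\Lambda'$. Then $\Omega_s\le2J|\partial S|$ everywhere, for all $s$.*

*Proof.* Let $W$ be the sum of the pair potentials over the edges between $S$ and $\Lambda\setminus S$, so that $0\le W\le J|\partial S|$. The hidden law on $\Lambda$ has density proportional to $e^W$ with respect to the product of the hidden laws on the canvases $S$ and $\Lambda\setminus S$. The integrand in (1) is positive and factorizes over pixels. Therefore, with superscripts indicating the canvas, the function
$$
\phi_s^\Lambda(a,b)-\phi_s^S(a)-\phi_s^{\Lambda\setminus S}(b)
$$
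takes values in an interval of length $J|\partial S|$. It follows that
$$
\phi_s^\Lambda(a',b)-\phi_s^\Lambda(a,b)\le\phi_s^S(a')-\phi_s^S(a)+J|\partial S|.
$$
Add the same inequality for $\Lambda'$ and $b'$, with $a$ and $a'$ exchanged. The terms involving $\phi_s^S$ cancel. ∎

## C Proofs of Theorems and Lemmas

**Proof of Theorem 3.1.** Lemmas B.1 and B.2 give
$$
\|\mathbf z_T-\mathbf z_T'\|_S^2\le\|\mathbf z_0-\mathbf z_0'\|_S^2+4J\Gamma|\partial S|.
$$
Multiply by $1-\bar\alpha_T\le1$ and substitute $\mathbf z_t=\mathbf x_t/\sqrt{1-\bar\alpha_t}$. ∎

**Proof of Proposition 3.3.** Let $d_t$ be the difference of the two explicit trajectories on $S$. Then $d_t=d_{t-1}-h_tE_t$, where $E_t$ is the difference on $S$ of the two denoiser outputs at level $s_{t-1}$. By (6) and Lemma B.2, $\langle d_{t-1},E_t\rangle\ge-2J|\partial S|/s_{t-1}$. Also $\|E_t\|^2\le4C|S|$ and $h_t/s_{t-1}\le\delta_t$. Thus
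$$
\|d_t\|^2\le\|d_{t-1}\|^2+4J\delta_t|\partial S|+4C|S|h_t^2 .
$$
Sum over $t$ and rescale as before. ∎

**Proof of Theorem 3.4.** For $k\in\mathbb Z^2$, let $S_k=\{v\in V:u(v)=k\}$, which lies in $\Lambda_N\cap(\Lambda_N-k)$. The model is the same at every position. So the inverse of the image $v\mapsto\mathbf x_{v+k}$ on the canvas $\Lambda_N-k$ is $v\mapsto f^{-1}(\mathbf x)_{v+k}$. Apply Theorem 3.1 to this image and $\mathbf x'$ on $S_k$, and sum over $k$. Since $\sum_k|\partial S_k|=2\operatorname{seam}(u)+|\partial V|$, this gives (4).

In the affine case, the coordinate $u_i$ is monotone along each line in direction $e_j$. It therefore changes at most $N|A_{ij}|+1$ times on that line. There are $N$ lines in each direction, so
$$
\operatorname{seam}(u)\le N^2\sum_{i,j}|A_{ij}|+4N.
$$
The set $V$ is the intersection of $\Lambda_N$ with a convex set. It meets each row and column in an interval, so $|\partial V|\le4N$. Substituting these bounds into (4) gives (5). ∎

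**Proof of Theorem 3.6.** When $\mu=\mu'$, the quadratic terms in (1) cancel, and $\Omega_s$ equals the logarithm in the definition of $\omega_s$.

*Part 1.* Since $\|D_s\|_\infty\le1$, every coordinate moves by at most $\sum_th_t\le s_0$ along a trajectory. Apply (7) with $a_0=a_0'\in[-\rho,\rho]^m$.

*Part 2.* Here $\delta_1=1$ and $G=(\mathrm{Id}+\nabla\phi_s)^{-1}$. Let $\psi$ be the Moreau envelope of $\phi_s$. Then
$$
\phi_s(\mathbf z)\ge\psi(\mathbf x)-\tfrac12\|\mathbf x-\mathbf z\|^2,\qquad\text{with equality if }\mathbf x=G^{-1}(\mathbf z).
$$
Given $a,a'\in[-\rho,\rho]^m$ and $b,b'$, set $(\hat a',\hat b)=G^{-1}(a',b)$ and $(\hat a,\hat b')=G^{-1}(a,b')$. Since $\|\nabla\phi_s\|_\infty\le s$, both $\hat a$ and $\hat a'$ lie in the cube $[-\rho-s,\rho+s]^m$.

Use the equality at $(a',b)$ and at $(a,b')$. Use the inequality at $(a,b)$ with $\mathbf x=(\hat a,\hat b)$, and at $(a',b')$ with $\mathbf x=(\hat a',\hat b')$. All quadratic terms cancel, leaving
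$$
\Omega_s\big((a,b),(a',b')\big)\le F(\hat a')-F(\hat a),\qquad F=\psi(\cdot,\hat b)-\psi(\cdot,\hat b').
$$
The gradient of $F$ is $G(\cdot,\hat b')_S-G(\cdot,\hat b)_S$. Its norm is at most $\operatorname{Leak}(\rho+s)$ on the cube, whose diameter is $2(\rho+s)\sqrt m$. This proves Part 2, and the two parts together give the equivalence. ∎

**Proof of Theorem 3.7.** There are at most $N^4$ pairs of squares. For an image independent of the key, each pair triggers the detector with probability at most $e^{-\beta^2/2}=\varepsilon/N^4$. This proves the first claim.

Put $m=C\ell^2$, so that $\beta\le\sqrt m/10$. For each square $Q$, define the $1.1$-Lipschitz function
$$
\Phi_Q(\mathbf a)=\frac{\langle\mathbf k_Q,\mathbf a\rangle}{\sqrt m}-\frac{\|\mathbf a\|}{10}.
$$
Then $\Phi_Q(\mathbf y_Q)=\|\mathbf g_Q\|_1/\sqrt m-\|\mathbf g_Q\|/10$ is $1.1$-Lipschitz in $\mathbf g$, with mean at least $(\sqrt{2/\pi}-0.1)\sqrt m\ge0.69\sqrt m$. By Gaussian concentration and a union bound, with probability at least $1-\varepsilon$,
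$$
\Phi_Q(\mathbf y_Q)\ge0.69\sqrt m-1.1\beta\ge0.58\sqrt m\qquad\text{for all }Q.
$$
On this event, let $\mathbf x',Q,Q'$ satisfy the hypothesis. Apply (4) with $V=Q'$ and the constant displacement that takes $Q'$ to $Q$:
$$
\|\hat{\mathbf y}_{Q'}-\mathbf y_Q\|^2\le\frac m8+16J\Gamma\ell\le\frac m4 .
$$
Hence $\Phi_Q(\hat{\mathbf y}_{Q'})\ge(0.58-0.55)\sqrt m>0$. Since $\sqrt m/10\ge\beta$, the detector accepts. ∎

Theorem 4.1 needs a version of Peierls' argument that tolerates an adverse field. Consider spins $\sigma\in\{1,2\}^{\Lambda_N}$ with weight
$$
\exp\Big(J\cdot\#\{\text{edges with equal spins}\}+\sum_vH_v\mathbf 1[\sigma_v=1]\Big).\tag{8}
$$

**Lemma C.1.** *For every $\eta>0$ there is $J$, and then for every $N$ there is $H^*$, with the following property. Suppose $H_v\ge H^*$ on the frame and $H_v\ge-q_v^2/2$ on $\Lambda_N^\circ$, where $q$ is admissible. Then $\mathbb P(\sigma_v=2)\le\eta$ for all $v\in\Lambda_N^\circ$.*

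*Proof.* Choose $J$ with $\sum_{n\ge4}n3^ne^{-(J-1/2)n}\le\eta/2$, and $H^*$ with $4Ne^{4J-H^*}\le\eta/2$. Given all other spins, a frame spin equals $2$ with probability at most $e^{4J-H^*}$. So the whole frame equals $1$ except with probability $\eta/2$. Condition on this event. By monotonicity, we may take $H_v=-q_v^2/2$ in the interior.

If $\sigma_v=2$, let $S\subset\Lambda_N^\circ$ be the connected cluster of $2$'s containing $v$, with its holes filled. Every boundary edge of $S$ joins unequal spins. These edges are dual to a cycle around $v$, and there are at most $n3^n$ such cycles of length $n$.

For fixed $S$ with $|\partial S|=n$, exchanging the two spin values on $S$ is injective. It multiplies the weight by at least
$$
\exp\Big(Jn-\tfrac12\sum_{v'\in S}q_{v'}^2\Big)\ge e^{(J-1/2)n}.
$$
So this $S$ occurs with probability at most $e^{-(J-1/2)n}$. Summing over $S$ gives at most $\eta/2$. ∎

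**Proof of Theorem 4.1.** Put $B=\sum_th_ts_t$ and $\eta=1/(4+2B)\le1/4$, and take $J$ from Lemma C.1. The states are $(\sigma,\pm)$ with $\sigma\in\{1,2\}$, and $\lambda$ is uniform. The readout is $\xi(\sigma,\pm)=\pm e_\sigma\in\mathbb R^2$, and both pair potentials equal $J\mathbf 1[\sigma=\sigma']$.

Summing out the signs shows that the posterior of $\sigma$ given $\mathbf z$ at level $s$ is (8) with
$$
H_v=\log\cosh(sz_{v,1})-\log\cosh(sz_{v,2}),
$$
and that
$$
D_s(\mathbf z)_{v,i}=\mathbb P(\sigma_v=i\mid\mathbf z)\tanh(sz_{v,i}).\tag{9}
$$
By (2) and (9), each coordinate keeps its sign along a trajectory, and a zero coordinate stays zero. Its modulus is nonincreasing in $t$ and changes by at most $s_0$ in total.

We give every frame pixel the normalized value $(M,0)$ in the first input and $(0,M)$ in the second. For $M$ large enough, the frame fields at every step are at least $H^*$ in the first case and at most $-H^*$ in the second.

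*Part 1.* In both inputs, give the interior pixel $v$ the normalized value $(q_v/s_0,0)$ at time $0$. Let $\zeta_t$ and $\zeta'_t$ be its first channel along the two inversions. They lie in $[0,q_v/s_0]$, so $0\le H_v\le q_v^2/2$ at every step.

In the first inversion, Lemma C.1 gives $\mathbb P(\sigma_v=1\mid\mathbf z_t)\ge3/4$. Since $\tanh r\ge3r/4$ on $[0,1]$, we get $\zeta_{t-1}\ge(1+h_ts_t/2)\zeta_t$. Therefore $\zeta_T\le\zeta_0/(1+B/2)$.

In the second inversion, the lemma with the two labels exchanged gives $\mathbb P(\sigma_v=1\mid\mathbf z'_t)\le\eta$. Therefore $\zeta'_{t-1}-\zeta'_t\le\eta h_ts_t\zeta_0$, and $\zeta'_T\ge(1-\eta B)\zeta_0$. Subtracting,
$$
\zeta'_T-\zeta_T\ge\Big(\frac B{2+B}-\eta B\Big)\zeta_0=\frac{\eta B}{s_0}\,q_v .
$$

*Part 2.* Give every interior pixel the normalized value $(1,1)$ at time $T$, and generate with the first frame. Suppose that at time $t$ every interior pixel has $z_{v,1}\ge z_{v,2}\ge1$. Then $H_v\ge0$, so Lemma C.1 and (9) give
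$$
D_{s_t}(\mathbf z_t)_{v,1}-D_{s_t}(\mathbf z_t)_{v,2}\ge\tfrac12\tanh s_t .\tag{10}
$$
The supposition thus persists to time $t-1$. By induction, at time $0$ the first channel exceeds the second by at least $\frac12\sum_th_t\tanh s_t$ at every interior pixel.

The second input is the first with its channels exchanged. By symmetry, the same is true of the outputs, which proves the claim for $f$. Eq. (10) at $t=T$ proves it for $D_{s_T}$. Undoing the normalization changes all constants by factors that depend only on the schedule. ∎

**Proof of Theorem 4.2.** Put $\kappa=4\sqrt J$ and use $T$ channels. The states are $0,1,\dots,T$, with
$$
\xi(0)=0,\quad\lambda(0)=e^{-J},\qquad\xi(j)=\frac{\kappa}{s_j}e_j,\quad\lambda(j)=e^{-\kappa^2/2}\quad(j\ge1).
$$
Both pair potentials equal $J\mathbf 1[\tau=\tau'=0]$. In normalized variables, give $v$ the value $\kappa$ in every channel. Give the other three pixels the value $-M$ in every channel of the first image, and $+M$ in every channel of the second.

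Coordinates move by an amount bounded independently of $M$. So for $M$ large, at every step and outside an event of posterior probability $e^{-J}$, both neighbours of $v$ are in state $0$ for the first image, and neither is for the second. Conditionally on this, state $0$ at $v$ has log-weight $J$ in the first case and $-J$ in the second.

Let $\zeta_{t,j}$ be channel $j$ of pixel $v$ at time $t$, and let $P_t(j)$ be the posterior probability of state $j$ at $v$. Put $r=s_t/s_j=2^{j-t}$. Since $h_t=s_t$, Eq. (2) reads
$$
\zeta_{t-1,j}-\zeta_{t,j}=r\kappa P_t(j)\ge0.\tag{11}
$$
In particular $\zeta_{t,j}\le\kappa$. The log-weight of state $j\ge1$ at time $t$ is
$$
-\tfrac12\kappa^2(1-r)^2-r\kappa(\kappa-\zeta_{t,j}).
$$
It is always at most $0$, and at most $-\kappa^2/8=-2J$ when $j\ne t$.

For the first image, $P_t(j)\le2e^{-J}$. By (11), $\kappa-\zeta_{T,j}\le2^{T+1}e^{-J}\kappa\le\kappa/64$.

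For the second image, suppose $\kappa-\zeta_{j,j}<\kappa/32$. At time $j$, state $j$ then has log-weight above $-J/2$, while the other $T$ states have log-weight at most $-J$. Since $Te^{-J/2}\le1$, we get $P_j(j)\ge\frac12(1-e^{-J})\ge\frac14$. By (11), $\kappa-\zeta_{j,j}\ge\kappa/4$, a contradiction. Hence $\kappa-\zeta_{T,j}\ge\kappa-\zeta_{j,j}\ge\kappa/32$.

The two normalized latents thus differ at $v$ by at least $\kappa/64$ in each of the $T$ channels. Since $1-\bar\alpha_T=1/2$, the squared distance between the latents at $v$ is at least $\frac12T\kappa^2/64^2=J\Gamma/512$. ∎
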